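# The Price of Feedback: Dynamic Pricing in a Market That Reacts to Its Own Sales

Claude

*Autonomous unpublished manuscript*

**Abstract**

A demand shock can change the market in which it occurs. We ask how much this feedback costs a firm that tracks the market optimally. Demand is linear with known slope, the unobserved additive market process stays in an interval of length $B$, and the noise is a martingale difference sequence with conditional variance at most $\sigma^2$. We convert any pricing policy into one whose regret in a reacting market is at most $2+B^2/\sigma^2$ times the regret of the original in an exogenous market with the same law and Gaussian noise. Both terms are needed. The largest ratio of minimax regrets, over all assumptions on the law of the market, tends to 2 as $B/\sigma\to0$ and has order $B^2/\sigma^2$ as $B/\sigma\to\infty$. For slowly moving markets the factor is again close to 2, up to an explicit additive term. Finally, a conversion that accesses the original policy only by evaluating it needs exponentially many evaluations in the worst case.

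Keywords: dynamic pricing, tracking, endogenous market, minimax regret

## 1 Introduction, Contributions, Literature

### 1.1 Introduction

A firm in a changing market infers the state of that market from noisy sales. Often the noise also moves the market. In the model of Bass (1969), for example, an unexpected sale both removes a potential buyer and attracts imitators. The same shock then enters today's measurement error and tomorrow's state.

Den Boer (2013) allows such dependence in his analysis of pricing with a forgetting factor or a sliding window. His regret bounds contain a factor 2, which disappears when market and noise are independent (his Remark 3). He also observes that the tuning recommended by the bounds is the same in both cases (his Remark 6). This suggests that feedback at most doubles the regret, and that a firm may ignore it when choosing a policy.

That factor comes from applying $(a+b)^2\le2a^2+2b^2$ to the bias and the noise of a linear estimator. Good estimators need not be linear, and for nonlinear ones there is no such decomposition. We therefore ask: *if the firm prices optimally, under an arbitrary assumption on the market, by what factor can feedback increase its regret?*

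### 1.2 Contributions

We work with linear demand of known slope, a market range of length $B$, and conditional noise variance at most $\sigma^2$. The results are as follows.

- (i) Every policy can be converted into one that withstands feedback, at the cost of a factor $2+B^2/\sigma^2$ (Theorem 1, Corollary 1). The original policy only has to perform well under exogenous Gaussian noise. The converted policy needs only the variance bound.
- (ii) If the market moves by at most $\Delta\le\sigma$ per period, the factor becomes $2+O(\sqrt{\Delta/\sigma})$. The range then enters only through a start-up cost and a per-period cost that is exponentially small in $(\sigma/\Delta)^{1/4}$ (Corollary 2).
- (iii) The worst-case ratio of minimax regrets is at least $\max\{2,cB^2/\sigma^2\}$ for an absolute constant $c>0$, even with Gaussian noise (Theorem 2). The factor 2 is thus exact in the limit of small range, but no bound independent of the range exists.
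- (iv) A policy with logarithmic regret in an exogenous market can have linear regret under feedback. A general repair that treats the policy as a black box needs a number of evaluations exponential in its exogenous regret, in the worst case (Theorem 3).

### 1.3 Comparison to Relevant Literature

Later work on changing environments gives regret rates for particular measures of change. Examples are Keskin and Zeevi (2017) for pricing, Baby and Wang (2019) for signals of bounded variation, Gafni et al. (2026) for multiple change points, and Aggarwal (2026) for convex losses with heavy-tailed noise. We instead compare two versions of one problem, for every assumption on the law of the market at once.

When the noise is sub-Gaussian and the assumption is a set of bounded paths, a comparison with some constant depending on $B/\sigma$ can be obtained from covering arguments and exponential weights (Yang and Barron, 1999; Cesa-Bianchi and Lugosi, 2006). We regard that as folklore. To our knowledge, the limiting constant, the necessary dependence on the range, the conversion of individual policies under a variance bound, and the lower bound on its cost are new.

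The closest analogue of the factor 2 is the Pinsker–Ebert theorem: feedback at most doubles the capacity of a power-constrained Gaussian channel. Cover and Pombra (1989) give a proof, and Ihara (1990) shows sharpness in continuous time. That theorem concerns information, whereas Theorem 2 shows that doubling fails for regret.

Oblivious and adaptive adversaries are compared for corrupted samples by Canonne et al. (2023) and Blanc and Valiant (2024). Foster et al. (2024) convert offline estimators into online ones, and also find conversions that exist but cannot be made efficient. In those models it is the sample or the design that is adapted, while here it is the unknown signal.

Several of our tools are borrowed. The upper bound combines exponential weights, a decoupled copy of the data (de la Peña and Giné, 1999), and an elementary inequality used by Delyon (2009). Choosing the forecast to cancel a linear term is the idea of defensive forecasting (Vovk et al., 2005). The lower bounds use a drift that is invisible in the observations, in the spirit of Föllmer et al. (1999), to build a wiretap code in the sense of Wyner (1975).

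### 1.4 Organization of the Paper

Section 2 defines the model and the price of feedback. Section 3 presents the conversion and its guarantees, and Section 4 the lower bounds. Section 5 lists open questions. The proofs are collected in Section 6.

## 2 Model Primitives

### 2.1 Model Description

In period $t\in\mathbb N$ the firm charges $p_t\in[p_l,p_h]$ and observes demand
$$d_t=M_t-bp_t+\epsilon_t,$$
where $b>0$ is known. The market process $M_t$ takes values in $\mathcal M=[2bp_l,2bp_h]$, an interval of length $B>0$. The optimal price is $M_t/(2b)$, and charging $p_t$ loses expected revenue $(M_t-2bp_t)^2/(4b)$. All information in the sales data is contained in
$$y_t=d_t+bp_t=M_t+\epsilon_t .$$

An *environment* consists of a filtration $(\mathcal F_t)_{t\ge0}$ and processes $M$ and $\epsilon$, such that $M_t$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable, and
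$$E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad E[\epsilon_t^2\mid\mathcal F_{t-1}]\le\sigma^2 \tag{1}$$
for a known $\sigma>0$. The market may thus react to all earlier sales. We single out two kinds of environment.

- It is *exogenous* if the entire path $M$ is $\mathcal F_0$-measurable. This covers the case where $M$ and $\epsilon$ are independent.
- It is *Gaussian* if each $\epsilon_t$ is $N(0,\sigma^2)$ and independent of $\mathcal F_{t-1}$.

A *policy* $f$ is a sequence of measurable maps $f_t:\mathbb R^{t-1}\to\mathcal M$. It charges $p_t=f_t(y_{<t})/(2b)$, where $y_{<t}=(y_1,\dots,y_{t-1})$. By Jensen's inequality, independent randomization does not help. We measure revenue loss in units of $1/(4b)$:
$$\operatorname{Regret}(f,T)=E\sum_{t=1}^T\big(M_t-f_t(y_{<t})\big)^2 .$$

For a deterministic path $m$, let $R_T(f,m)$ be this regret when $M=m$ and the noise is i.i.d. $N(0,\sigma^2)$. In any environment, $E[R_T(f,M)]$ is then the regret that $f$ would incur in an exogenous Gaussian environment with the same law of $M$.

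### 2.2 The Price of Feedback

An *assumption* is a nonempty set $\mathcal A$ of laws for $(M_1,\dots,M_T)$. It may bound the range, the one-step changes or the jump probabilities, as in den Boer (2013, Section 3.3), or specify the law completely. Put
$$V_T(\mathcal A)=\inf_f\ \sup\ \operatorname{Regret}(f,T),$$
with the supremum over all environments in which the law of the market belongs to $\mathcal A$. Define $V_T^{\rm ex}(\mathcal A)$ in the same way, using only exogenous environments. The *price of feedback* is
$$\Pi(B/\sigma)=\sup\Big\{\frac{V_T(\mathcal A)}{V_T^{\rm ex}(\mathcal A)}\ :\ T\in\mathbb N,\ V_T^{\rm ex}(\mathcal A)>0\Big\}.$$
By translation and scaling, it depends only on $B/\sigma$.

### 2.3 Discussion of Model Assumptions

Both sides of the comparison allow the same laws for the market. They differ only in how the market may be coupled to the noise. Since prices are functions of past observations, reactions to prices are included.

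As in den Boer (2013), regret is measured along the realized market path. We do not study how the firm could steer the market.

For the nonlinear price responses admitted by den Boer, his inequality (24) bounds the revenue loss by a constant times the squared estimation error. Our upper bounds on squared error therefore give revenue guarantees there as well. The statements about ratios of optimal revenue losses concern linear demand.

## 3 Hedging against Feedback

### 3.1 Performance Bounds for the Converted Policy

Given a policy $f$, imagine a market that always confirms its forecast. This produces a *phantom history*
$$Z_t=f_t(Z_{<t})+\sigma\xi_t,\qquad \xi_1,\xi_2,\dots\ \text{i.i.d. }N(0,1).$$
Let $Q$ be the law of $Z$. The converted policy never shows the real sales to $f$. It treats the forecasts of $f$ along each phantom history as an expert, and uses the real sales to weight these experts.

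The policy can also use rough knowledge of the current market. This takes the form of nonempty closed intervals $I_t\subset\mathcal M$ of length at most $w$, whose endpoints are measurable functions of $y_{<t}$. One may always take $I_t=\mathcal M$ and $w=B$.

> **Converted policy $f^\sharp$**
>
> *Initialization:* Put $s^2=\sigma^2+w^2$, and $W_0(z)=1$ for each history $z$.
>
> For all $t\in\mathbb N$:
>
> *Estimation:* Let $x_t(z)$ be the projection of $f_t(z_{<t})$ on $I_t$. Let $f_t^\sharp$ be the unique $m\in I_t$ with
> $$\int W_{t-1}(z)\,(x_t(z)-m)\,e^{-(x_t(z)-m)^2/(3s^2)}\,Q(dz)=0. \tag{2}$$
>
> *Pricing:* Charge $p_t=f_t^\sharp/(2b)$ and observe $y_t$.
>
> *Updating:* With $\delta_t(z)=x_t(z)-f_t^\sharp$ and $u_t(z)=\delta_t(z)(y_t-f_t^\sharp)/s^2$, put
> $$W_t(z)=W_{t-1}(z)\exp\Big(u_t(z)-\frac{u_t(z)^2}{6}-\frac{\delta_t(z)^2}{3s^2}\Big). \tag{3}$$

**Theorem 1.** *For every policy $f$, the policy $f^\sharp$ is well defined. In every environment and for all $T\in\mathbb N$,*
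$$\operatorname{Regret}(f^\sharp,T)\le\Big(2+\frac{w^2}{\sigma^2}\Big)E[R_T(f,M)]+2B^2\sum_{t=1}^TP(M_t\notin I_t).$$

The proof compares $f^\sharp$ with the expert that has seen the real market through fresh, independent noise. The regret of $f$ is paid twice: once as the error of this expert, and once as the relative entropy needed to find it under $Q$.

**Remark 1.** The conversion uses neither $T$ nor an assumption $\mathcal A$. Any bound $R_T(f,m)\le\rho(m)$, for instance in terms of the variation of $m$ or its number of jumps, therefore transfers to reacting markets with heavy-tailed noise.

### 3.2 Examples

#### 3.2.1 Markets with bounded range

Taking $I_t=\mathcal M$ removes the last term of Theorem 1.

**Corollary 1.** *With $I_t=\mathcal M$ and $w=B$, in every environment,*
$$\operatorname{Regret}(f^\sharp,T)\le(2+B^2/\sigma^2)\,E[R_T(f,M)].$$
*Hence $V_T(\mathcal A)\le(2+B^2/\sigma^2)\,V_T^{\rm ex}(\mathcal A)$ for every $T$ and $\mathcal A$.*

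#### 3.2.2 Markets with small one-step changes

A slowly moving market can be located roughly from recent sales, even if its range is large.

**Corollary 2.** *Let $0<\Delta\le\sigma$. The intervals $I_t$ can be chosen such that, in every environment with $|M_{t+1}-M_t|\le\Delta$ a.s. for all $t$,*
$$\operatorname{Regret}(f^\sharp,T)\le\Big(2+144\sqrt{\Delta/\sigma}\Big)E[R_T(f,M)]+2B^2\Big(4(\sigma/\Delta)^{3/4}+Te^{-(\sigma/\Delta)^{1/4}/8}\Big).$$

The same inequality follows between $V_T(\mathcal A)$ and $V_T^{\rm ex}(\mathcal A)$, for every assumption that implies the bound on one-step changes.

## 4 Limits to Hedging

### 4.1 A Market with Saturation

The factor 2 is approached by a simple market, in which each unexpected sale lowers future demand by a small amount.

**Proposition 1.** *Fix $B$ and $\sigma$. Let $a\downarrow0$ and $T=\lceil a^{-3/2}\rceil$. There are laws $\mu_a$ on $\mathcal M^T$, with one-step changes at most $\sigma\sqrt a$, such that:*

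1. *in a Gaussian environment with market law $\mu_a$, every policy has regret at least $(2-o(1))\sigma^2aT$;*
2. *in every exogenous environment with market law $\mu_a$, a policy with forgetting factor $1-a$ has regret at most $(1+o(1))\sigma^2aT$.*

With $\Delta=\sigma\sqrt a$, the additive term of Corollary 2 is $o(aT)$. The constant 2 in that corollary therefore cannot be lowered.

### 4.2 A Market That Hides Its Future

Larger ratios come from a different mechanism. Small movements of the market can announce later large movements. An exogenous market lets the firm read this announcement. A reacting market with the same law can erase it from the sales data.

In the next lemma we normalize $\sigma=1$ and center $\mathcal M$ at zero.

**Lemma 1.** *For each $0<\beta\le\min\{1,B/2\}$ there is an integer $k$, depending only on $\beta$, with the following property. For each $n\in\mathbb N$ and $T_0=16kn$, there exist*

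- *a Gaussian environment on $T_0$ periods with $|M_t|\le\beta$,*
- *an $\mathcal F_0$-measurable key $\theta$, uniform on $\{-1,1\}^n$, and*
- *a decoder $\hat\theta:\mathbb R^{T_0}\to\{-1,1\}^n$,*

*such that:*

1. *in this environment, $(y_1,\dots,y_{T_0})$ is independent of $\theta$;*
2. *in every environment where $(\theta,M_1,\dots,M_{T_0})$ has the same law and is $\mathcal F_0$-measurable,*
$$P\big(\hat\theta(y_1,\dots,y_{T_0})\ne\theta\big)\le2e^{-n/64}.$$

Letting the key determine $n$ large market movements gives the second lower bound below.

**Theorem 2.** *There is an absolute constant $c>0$ such that for all $B,\sigma>0$,*
$$\max\Big\{2,\ c\,\frac{B^2}{\sigma^2}\Big\}\le\Pi(B/\sigma)\le2+\frac{B^2}{\sigma^2}.$$
*The same bounds hold if both minimax regrets are defined using only Gaussian environments.*

**Remark 2.** These bounds also hold for long-run average regret. For the upper bound, note that Corollary 1 uses one policy for all $T$. For the lower bounds, concatenate independent copies of the examples. The exogenous policy restarts with each copy, while under feedback earlier copies carry no information about the current one.

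### 4.3 The Cost of Conversion

Computing $f^\sharp$ involves all phantom histories. We show that no general conversion can get by with few evaluations of $f$.

A *black-box conversion with $q$ calls* is a possibly randomized procedure that sets prices online. It knows $\mathcal M$, $\sigma$ and $T$, and has unlimited computing power. Its only access to $f$ is through at most $q$ evaluations $f_t(z_{<t})$ in total, at periods and arguments that it chooses adaptively.

**Theorem 3.** *There are $c_1,C_1>0$, depending only on $B/\sigma$, such that the following holds for all integers $n,T\ge2$ with $64\log T\le n\le c_1T$. For every black-box conversion with at most $2^{n-3}$ calls, there are a policy $f$ and a market law $\mu$ such that:*

1. *$f$ has regret at most $C_1\sigma^2n$ in every exogenous environment with market law $\mu$;*
2. *the conversion of $f$ has regret at least $c_1\sigma^2T$ in a Gaussian environment with market law $\mu$.*

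On the same instance, $f^\sharp$ has regret $O(n)$ by Corollary 1. The theorem applies however small $B/\sigma$ is.

**Remark 3.** Running $f$ unchanged is a conversion with $T$ calls. Taking $n=\lceil64\log T\rceil$ shows that feedback can raise the regret of a policy from $O(\log T)$ to order $T$. Beyond linear estimators, the firm cannot ignore feedback when it selects a policy.

## 5 Conclusion and Future Research

With linear demand and a bounded market range, the worst-case price of feedback has order $1+B^2/\sigma^2$, and it tends to 2 as the range becomes small relative to the noise. The factor that den Boer (2013) obtained for two linear estimators is thus the right one for optimal policies in that limit. It fails for large ranges, where a market can conceal the signs of its own large movements.

We have not determined $\Pi$ exactly, and the constant $c$ in our construction is small. We do not know whether $\Pi$ equals 2 on a whole interval of small ranges, or whether $\Pi(r)/r^2$ converges as $r\to\infty$. Theorem 3 leaves room for efficient conversions of structured policies. The case of an unknown price sensitivity is also open: prices then affect the information in the data, and the proof of Theorem 1 does not apply.

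## 6 Proofs

We use the following form of the Hoeffding–Azuma inequality. If events $H_1,\dots,H_k$ are adapted to a filtration, and each has conditional probability at most $\pi$ given the past, then
$$P\Big(\sum_{j=1}^k\mathbf 1(H_j)\ge k\pi+v\Big)\le e^{-2v^2/k},\qquad v>0. \tag{4}$$

### 6.1 Proof of Theorem 1

The map $v\mapsto ve^{-v^2/(3s^2)}$ is strictly increasing on $[-w,w]$, because $w<s$. The weights $W_t$ are positive and bounded, because $u-u^2/6\le3/2$. Hence the left side of (2) is continuous and strictly decreasing in $m\in I_t$. It is nonnegative at the left endpoint and nonpositive at the right endpoint. So the root exists, is unique, and is a measurable function of $y_{<t}$.

We also need
$$e^{u-u^2/6}\le1+u+u^2/3,\qquad u\in\mathbb R. \tag{5}$$
Indeed, $\log(1+u+u^2/3)-u+u^2/6$ vanishes at zero and has derivative $u^3/(9+9u+3u^2)$, which has the sign of $u$.

Write
$$e_t=M_t-f_t^\sharp,\qquad \chi_t=\mathbf 1(M_t\notin I_t),\qquad N=\sum_{t=1}^TE\chi_t,\qquad R=E[R_T(f,M)].$$
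Since $f_t^\sharp\in I_t$, we have $e_t^2\le w^2+B^2\chi_t$. Together with (1) and $|\delta_t(z)|\le s$, this gives
$$E[u_t(z)\mid\mathcal F_{t-1}]=\frac{\delta_t(z)e_t}{s^2},\qquad E[u_t(z)^2\mid\mathcal F_{t-1}]\le\frac{\delta_t(z)^2+B^2\chi_t}{s^2}. \tag{6}$$
Moreover, $\sup_z|\log W_T(z)|$ is at most a constant times $1+\sum_{t\le T}y_t^2$. All logarithms below are therefore integrable.

*Step 1: the total weight.* Let $A_t=\int W_t\,dQ$, so that $A_0=1$. By (3), (5) and (6),
$$E[A_t\mid\mathcal F_{t-1}]\le\int W_{t-1}\,e^{-\delta_t^2/(3s^2)}\Big(1+\frac{\delta_te_t}{s^2}+\frac{\delta_t^2}{3s^2}+\frac{B^2\chi_t}{3s^2}\Big)dQ .$$
The term containing $e_t$ integrates to zero by (2). Since $e^{-v}(1+v)\le1$, the right side is at most $A_{t-1}(1+B^2\chi_t/(3s^2))$. Conditional Jensen and summation over $t$ yield
$$E\log A_T\le\frac{B^2N}{3s^2}. \tag{7}$$

*Step 2: a decoupled history.* Adjoin i.i.d. standard normal variables $\xi_t$, independent of the whole environment, and put $\tilde y_t=M_t+\sigma\xi_t$. Given $\mathcal F_T$, the vector $(\tilde y_1,\dots,\tilde y_T)$ has law $P_M$, where $P_m=\bigotimes_{t\le T}N(m_t,\sigma^2)$.

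Let $Q_T$ be the law of $(Z_1,\dots,Z_T)$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_m\|Q_T)=\sum_{t=1}^T\int\frac{(m_t-f_t(z_{<t}))^2}{2\sigma^2}\,P_m(dz)=\frac{R_T(f,m)}{2\sigma^2}.$$
For bounded $h$, the Donsker–Varadhan inequality states that
$$\log\int e^h\,dQ_T\ge\int h\,dP_m-\mathrm{KL}(P_m\|Q_T).$$
Apply it to each realization of the environment, with $h=\log W_T$ and $m=M$. Taking expectations,
$$E\log A_T\ge E\log W_T(\tilde y)-\frac{R}{2\sigma^2}. \tag{8}$$

*Step 3: the weight of the decoupled history.* The variable $\delta_t(\tilde y)$ is measurable with respect to the $\sigma$-algebra generated by $\mathcal F_{t-1}$ and $\xi$. Condition (1) still holds given this larger $\sigma$-algebra, and hence so does (6) with $z=\tilde y$. Therefore
$$E\log\frac{W_t(\tilde y)}{W_{t-1}(\tilde y)}\ge\frac1{2s^2}E\Big[2\delta_t(\tilde y)e_t-\delta_t(\tilde y)^2-\frac{B^2\chi_t}{3}\Big]
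=\frac1{2s^2}E\Big[e_t^2-\big(M_t-x_t(\tilde y)\big)^2-\frac{B^2\chi_t}{3}\Big].$$
If $M_t\in I_t$, projection on $I_t$ does not increase the distance to $M_t$. Thus
$$\big(M_t-x_t(\tilde y)\big)^2\le\big(M_t-f_t(\tilde y_{<t})\big)^2+B^2\chi_t .$$
The expectations of the first term on the right sum to $R$. It follows that
$$E\log W_T(\tilde y)\ge\frac1{2s^2}\Big(\operatorname{Regret}(f^\sharp,T)-R-\frac43B^2N\Big). \tag{9}$$
Combining (7), (8) and (9) gives
$$\operatorname{Regret}(f^\sharp,T)\le(1+s^2/\sigma^2)R+2B^2N,$$
and $s^2/\sigma^2=1+w^2/\sigma^2$. ∎

### 6.2 Proof of Corollaries 1 and 2

The first claim of Corollary 1 is immediate. If the law of $M$ belongs to $\mathcal A$, then $E[R_T(f,M)]$ is at most the worst-case regret of $f$ over exogenous Gaussian environments with market law in $\mathcal A$. Taking the infimum over $f$ proves the second claim.

For Corollary 2 we use a median of means. Put $\rho=\sigma/\Delta$, $n=\lceil\rho^{1/2}\rceil$ and $k=\lceil\rho^{1/4}\rceil$, so that $nk\le4\rho^{3/4}$. For $t>nk$, divide the preceding $nk$ periods into $k$ consecutive blocks of length $n$.

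Call a block bad if its average noise exceeds $2\sigma/\sqrt n$ in absolute value. By (1) and Chebyshev's inequality, this has conditional probability at most $1/4$. By (4), at least half of the blocks are bad with probability at most $e^{-k/8}$.

The average observation in a block that is not bad differs from $M_t$ by at most
$$2\sigma/\sqrt n+\Delta nk\le6\sigma\rho^{-1/4}=:h .$$
Take a median of the $k$ block averages and project it on $\mathcal M$. Let $I_t$ consist of the points of $\mathcal M$ within distance $h$ of the result. Then $P(M_t\notin I_t)\le e^{-k/8}$. For $t\le nk$, let $I_t$ be any fixed point of $\mathcal M$. Theorem 1 with $w=2h$ gives the claim. ∎

In the remaining proofs we normalize $\sigma=1$ and $\mathcal M=[-B/2,B/2]$.

### 6.3 Proof of Proposition 1

Let $v=2a+a^2$. Take $X_1\sim N(0,v)$, independent of the i.i.d. standard normal noise, and put
$$X_{t+1}=X_t-a\epsilon_t .$$
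The market $M$ follows $X$ until $X$ first leaves $\mathcal M$ or makes a step larger than $\sqrt a$. From then on it keeps its last admissible value, which we take to be zero if $X_1\notin\mathcal M$. This defines a Gaussian environment. Let $\mu_a$ be the law of $M$.

Let $H$ be the event that $M_t=X_t$ for all $t\le T$. We have $\operatorname{Var}X_t\le v+a^2T=O(a^{1/2})$, and the steps of $X$ are $N(0,a^2)$. Gaussian tail bounds show that $P(H^c)$ tends to zero faster than every power of $a$.

*Part 1.* Put $y_t'=X_t+\epsilon_t$, so that $X_{t+1}=(1+a)X_t-ay_t'$. Suppose that the conditional law of $X_t$ given $y'_{<t}$ is normal with variance $v$. Observing $y'_t$ reduces this variance to $v/(1+v)$. The conditional variance of $X_{t+1}$ is then $(1+a)^2v/(1+v)=v$. By induction, every policy satisfies
$$E\sum_{t=1}^T\big(X_t-f_t(y'_{<t})\big)^2\ge vT .$$
On $H$ we have $y=y'$ and $M=X$. The forecasts are bounded, and so are the fourth moments of the $X_t$. By Cauchy–Schwarz, $H^c$ contributes $O(TP(H^c)^{1/2})$ to the last expectation. Hence $\operatorname{Regret}(f,T)\ge(2-o(1))aT$.

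*Part 2.* Let $\lambda=1-a$, $\hat M_1=0$ and $\hat M_{t+1}=\lambda\hat M_t+ay_t$. Forecast the projection of $\hat M_t$ on $\mathcal M$, which can only reduce the error. We have
$$M_t-\hat M_t=\Gamma_t-a\sum_{j<t}\lambda^{t-1-j}\epsilon_j,\qquad \Gamma_t=\lambda^{t-1}M_1+\sum_{j<t}\lambda^{t-1-j}(M_{j+1}-M_j).$$
In an exogenous environment the two terms are orthogonal. The second has second moment at most $a^2/(1-\lambda^2)=a/(2-a)$.

The quantity $E\Gamma_t^2$ depends only on $\mu_a$, so we may compute it in the construction above. We have $|\Gamma_t|\le B$, since $\Gamma_t$ is the difference between $M_t$ and a convex combination of $0,M_1,\dots,M_{t-1}$. On $H$ it equals the same expression formed from $X$. Thus
$$E\Gamma_t^2\le\lambda^{2(t-1)}v+\frac a{2-a}+B^2P(H^c).$$
Summing over $t$, the regret is at most
$$\frac{2aT}{2-a}+\frac{v}{1-\lambda^2}+B^2TP(H^c)=(1+o(1))aT .\qquad∎$$

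### 6.4 Proof of Lemma 1

*Step 1: two periods.* Let $\kappa\in\{-1,1\}$ be a given sign. In the first period the market equals $A$, a fresh standard normal variable conditioned to lie in $[-\beta,\beta]$. Let $\epsilon$ be the noise in that period. In the second period the market equals $\kappa D$, where
$$D=\beta\,\operatorname{sign}(A-\epsilon)\,\mathbf 1(|\epsilon|\le\beta).$$

Given $|\epsilon|\le\beta$, the variables $A$ and $\epsilon$ are i.i.d. Exchanging them preserves $A+\epsilon$ and reverses $D$. Given $|\epsilon|>\beta$, we have $D=0$. Consequently $(A+\epsilon,D)$ and $(A+\epsilon,-D)$ have the same law. The noise in the second period is independent, so the law of the two observations does not depend on $\kappa$.

The product of the two market values, however, has mean $\kappa\gamma$. With $A'$ an independent copy of $A$,
$$\gamma=E[AD]=\tfrac12\,\beta\,P(|\epsilon|\le\beta)\,E|A-A'|>0 .$$
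Set $k=\lceil384/\gamma^2\rceil$.

*Step 2: encoding.* A Hamming ball of radius $2n$ in $\{-1,1\}^{8n}$ has at most $2^{8nh_2(1/4)}\le2^{7n}$ points, where $h_2$ is the binary entropy function. Greedy selection therefore gives $2^n$ codewords with pairwise distances at least $2n$.

Assign one codeword to each key, and let $(\kappa_1,\dots,\kappa_{8n})$ be the codeword of $\theta$. In block $j=1,\dots,8n$, repeat Step 1 independently $k$ times with sign $\kappa_j$. This takes $T_0=16kn$ periods. Given $\theta$, the pairs of observations are i.i.d., with a law that does not depend on $\theta$. This proves part 1.

*Step 3: decoding.* Let $J_j$ be the set of first periods of the $k$ pairs in block $j$. Estimate $\kappa_j$ by the sign of $S_j=\sum_{t\in J_j}y_ty_{t+1}$. Let $\hat\theta$ be a key whose codeword is nearest to the estimated signs.

Consider an environment as in part 2, and write
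$$\kappa_jS_j=U_j+\kappa_jN_j,\qquad U_j=\kappa_j\sum_{t\in J_j}M_tM_{t+1},\qquad N_j=\sum_{t\in J_j}\big(M_{t+1}\epsilon_t+y_t\epsilon_{t+1}\big).$$

The $U_j$ are functions of $(\theta,M)$. They are independent, and each is a sum of $k$ independent copies of $AD$. Since $|AD|\le1$, Chebyshev's inequality gives
$$P(U_j\le k\gamma/2)\le4/(k\gamma^2)\le1/32 .$$

Because $M_{t+1}$ is $\mathcal F_0$-measurable, the $2k$ terms of $N_j$ are martingale differences. This is where exogeneity is used. Given the past at the start of the block, $M_{t+1}\epsilon_t$ has second moment at most 1, and $y_t\epsilon_{t+1}$ has second moment at most 2. The conditional probability that $|N_j|\ge k\gamma/2$ is therefore at most $12/(k\gamma^2)\le1/32$.

Apply (4) to each of these two families of $8n$ events, with $v=n/4$. With probability at least $1-2e^{-n/64}$, fewer than $n/2$ events occur in each family. The sign $\kappa_j$ is estimated correctly whenever neither event occurs in block $j$. Hence fewer than $n$ signs are wrong, and $\hat\theta=\theta$. ∎

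### 6.5 Proof of Theorem 2

The upper bound is Corollary 1. Proposition 1 with $\mathcal A=\{\mu_a\}$ gives $\Pi\ge2$.

Suppose $B\ge2$, and apply Lemma 1 with $\beta=1$, so that $k$ is an absolute constant. Append $n$ periods with independent standard normal noise and
$$M_{T_0+i}=\theta_iB/2,\qquad i=1,\dots,n.$$
Let $T=T_0+n$, and let $\mathcal A$ consist of the resulting market law.

In this Gaussian environment, $\theta_i$ is independent of all observations before period $T_0+i$. Every policy therefore has regret at least $nB^2/4$.

In an exogenous environment with the same market law, $\theta$ is a function of $M$, so part 2 of the lemma applies. Forecast zero in the first $T_0$ periods, and $\hat\theta_iB/2$ in period $T_0+i$. The regret is at most
$$16kn+2nB^2e^{-n/64}\le(16k+1)n$$
for large $n$. Thus $\Pi\ge cB^2$ with $c=1/(64k+4)$. For $B<2$ this inequality follows from $\Pi\ge2$.

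In both examples $M_1$ is not constant, so the exogenous minimax regrets are positive. Both lower bounds on $V_T$ use Gaussian environments, and the proof of Corollary 1 uses only Gaussian exogenous environments for comparison. This gives the last assertion. ∎

### 6.6 Proof of Theorem 3

Apply Lemma 1 with $\beta=\min\{1,B/2\}$, and put
$$c_1=\min\{1/(32k),\ \beta^2/4\},\qquad C_1=16k+8 .$$
Then $L=T-T_0\ge T/2$.

Let $G$ be a table with a row $G(\theta)\in\{-1,1\}^L$ for every key $\theta$. Extend the environment of the lemma by $L$ periods, with independent standard normal noise and
$$M_{T_0+i}=\beta\,G(\theta)_i .$$
Call the resulting market law $\mu^G$. The policy $f^G$ forecasts zero up to period $T_0$, and $\beta\,G(\hat\theta(y_1,\dots,y_{T_0}))_i$ in period $T_0+i$.

*Part 1.* In an exogenous environment with market law $\mu^G$, draw $\theta$ from its conditional law given $M$, using independent randomness, and add it to $\mathcal F_0$. This preserves (1). By Lemma 1, for every $G$,
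$$\operatorname{Regret}(f^G,T)\le T_0+8Le^{-n/64}\le16kn+8\le C_1n .$$

*Part 2.* Fix a conversion with $q\le2^{n-3}$ calls. We may project its last $L$ forecasts on $[-\beta,\beta]$, since this does not increase its loss. Its total loss in these periods is then at most $4\beta^2L$.

Draw the table $G$ and a string $\zeta\in\{-1,1\}^L$ uniformly, independently of each other and of everything else. Let $G'$ be the table obtained from $G$ by replacing row $\theta$ with $\zeta$. Let the last $L$ market values be $\beta\zeta$. We run the conversion twice, with the same observations and the same internal randomness: once with access to $f^G$, and once with access to $f^{G'}$.

In the first run, the table, the internal randomness and the observations are jointly independent of $\theta$, by part 1 of Lemma 1. Each call consults at most one row. Row $\theta$ is therefore consulted with probability at most $q2^{-n}\le1/8$. Also, $\zeta_i$ is independent of everything the conversion has seen before period $T_0+i$. So the expected loss in the last $L$ periods is at least $\beta^2L$.

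The two runs coincide unless the first consults row $\theta$. The expected loss of the second run is thus at least
$$\beta^2L-\tfrac18\cdot4\beta^2L\ge\beta^2T/4 .$$
The table $G'$ is uniform, and independent of $\theta$, of the noise and of the first $T_0$ market values. Moreover $\zeta=G'(\theta)$. Given $G'$, the second run is exactly the conversion of $f^{G'}$ in the Gaussian environment with market law $\mu^{G'}$. Hence some fixed table gives regret at least $\beta^2T/4\ge c_1T$. ∎
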